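# ALMOST EVERYWHERE CUBIC CONVERGENCE OF THE UNACCELERATED EXACT JDSVD ITERATION FOR SIMPLE SINGULAR VALUES OR ONE-SIDED STARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochstenbach proved that the Jacobi–Davidson type SVD method (JDSVD) converges cubically when it starts close to the singular vectors of a simple nonzero singular value. We study the iteration analyzed in that proof, with standard test vectors, exact corrections, and no subspace acceleration. For a nonzero real matrix $A$ of any shape and rank whose nonzero singular values are simple, we show that it converges cubically to some singular triple from almost every pair of starting vectors. For every nonzero real matrix, the same holds for almost every right starting vector $v$ if the left one is $Av/\|Av\|$. We also show that a pair of singular vectors has a neighborhood of cubic convergence if and only if its singular value is simple, zero, or the largest. Singular but consistent correction equations are solved in the minimum norm sense.

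**Key words.** Jacobi–Davidson, singular value decomposition, Newton's method, Rayleigh quotient iteration, global convergence, multiple singular values.

**AMS subject classifications.** 65F15.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix of which we want a singular triple. The JDSVD method of Hochstenbach [4] keeps approximations $u$ and $v$ to the two singular vectors, and improves them by the solution $(s,t)$ of a projected linear system. Its convergence theorem [4, Prop. 6.2] analyzes the update $(u+s,v+t)$ with an exact solution. For suitable test vectors, including the standard ones $u$ and $v$, the convergence is cubic under three hypotheses: the start is close to a pair of singular vectors, the singular value is simple, and it is nonzero.

Later work on JDSVD has concentrated on the inner iterations. Huang and Jia give a local one-step analysis of inexact corrections for a simple singular value [5], and propose a correction equation suited to clusters [6]. For the symmetric eigenvalue problem, Aishima [1] studies the global convergence of restarted Jacobi–Davidson with Rayleigh–Ritz extraction.

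The exact iteration is also Newton's method for $u^TAv$ on a product of spheres. In that setting it has been made robust by combining it with conjugate gradients [9], or with a line search and safeguarded directions [3]. Nonisolated solutions, which arise at multiple singular values, can be treated by truncating the rank of the Jacobian [11]. All these approaches change the iteration.

The closest global results concern Rayleigh quotient iteration (RQI) for a symmetric matrix. Parlett and Kahan [8], [7, §§4.8–4.9] showed that its residual norms decrease and that it either converges or alternates. Batterson and Smillie [2] showed that the starts from which it fails to converge form a null set. These theorems do not apply to JDSVD. A JDSVD step applies the inverse of the shifted augmented matrix to $(\alpha u,\beta v)$, where in general $\alpha\ne\beta$; see [4, (7.3)].

In this paper we examine all three hypotheses of [4, Prop. 6.2], for the standard test vectors.

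- If the nonzero singular values of $A$ are simple, closeness can be dropped: the iteration converges cubically from almost every start (Theorem 7.1).
- For every $A\neq0$, it converges cubically from almost every start of the form $(Av/\|Av\|,v)$ (Theorem 7.2). This form is used in several experiments of [4].
- Local cubic convergence holds exactly at the singular values that are simple, zero, or largest (Theorem 4.2).

We borrow the plan of the global proof from the RQI theory in [8, 2]: decreasing residuals, an alternating limit, and a measure argument for its instability. Two difficulties are specific to JDSVD. The alternating limits form continuous families, near which the iteration map can be singular. Moreover, the approximate singular values may tend to zero during the alternation, and then the equations that we linearize in the other cases degenerate.

Section 2 fixes the notation, and §3 describes a single step. Local convergence is treated in §4. In §5 we show that the iteration map is injective off a null set and compute its Jacobian. Alternating iterations are studied in §6, the global theorems follow in §7, and §8 contains conclusions.

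## 2. Preparations

Throughout, $A\ne0$, $\|\cdot\|$ is the two-norm, $e_l$ is a coordinate vector, and $u^{(l)}$ is the $l$-th coordinate of $u$. Let $\mathcal S=S^{m-1}\times S^{n-1}$ be the set of pairs of unit vectors. For $(u,v)\in\mathcal S$ put
$$\theta=u^TAv,\quad f=Av-\theta u,\quad g=A^Tu-\theta v,\quad B=\begin{pmatrix}-\theta I&A\\A^T&-\theta I\end{pmatrix}.$$
The residual $r=(f,g)=B(u,v)$ lies in $(u,v)^{\perp\perp}=\{(s,t):u^Ts=v^Tt=0\}$. Let $L$ be the compression of $B$ to this space. We call $(u,v)$ a *singular pair* if $r=0$. Then $|\theta|$ is a singular value, with singular vectors $\pm u$ and $v$.

**Definition 2.1.** *A step of the exact JDSVD iteration solves*
$$L(s,t)=-r,\qquad (s,t)\in(u,v)^{\perp\perp},\tag{2.1}$$
*and replaces $(u,v)$ by*
$$(u_+,v_+)=N(u,v):=\Big(\frac{u+s}{\|u+s\|},\frac{v+t}{\|v+t\|}\Big).$$
*If (2.1) has several solutions, we take the one of minimum norm. If it has none, the iteration breaks down. The iteration converges cubically if it does not break down, the iterates $(u_k,v_k)$ tend to a singular pair, and their distances $\epsilon_k$ to this pair satisfy $\epsilon_{k+1}=O(\epsilon_k^3)$.*

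The iteration commutes with orthogonal changes of basis in $\mathbb R^m$ and $\mathbb R^n$, and with a change of sign of $u$ or $v$.

**Lemma 2.2.** *Let $A\mathcal V\subset\mathcal U$ and $A^T\mathcal U\subset\mathcal V$ for subspaces $\mathcal U,\mathcal V$. For a start in $\mathcal U\times\mathcal V$, the iteration coincides with that for the restriction $A:\mathcal V\to\mathcal U$.*

*Proof.* The intersection of $\mathcal U\times\mathcal V$ with $(u,v)^{\perp\perp}$ contains $r$ and is invariant under the symmetric operator $L$. So (2.1) is solvable if and only if it is solvable in this intersection, and the minimum norm solution lies there. □

**Definition 2.3.** *We call $A$ reduced if $|m-n|\le1$ and $A$ is diagonal with entries $\sigma_1>\dots>\sigma_{\min\{m,n\}}\ge0$, the last of which is positive if $m\ne n$.*

The singular pairs of a reduced matrix are $(\pm e_l,\pm e_l)$, $l\le\min\{m,n\}$. At such a pair, $L$ has the eigenvalues $\pm\sigma_i-\theta$ for $i\ne l$, and $-\theta$ if $m\ne n$. Hence $L$ is invertible there.

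"Almost every" refers to surface measure. We use three standard facts: the zero set of a nonzero analytic function on a connected manifold is null, a Lipschitz hypersurface is null, and the preimage of a null set under a submersion is null.

## 3. The exact JDSVD step

The first lemma shows that the residual norm never increases, for any matrix and any start.

**Lemma 3.1.** *Let $(s,t)$ solve (2.1), and put*
$$\alpha=g^Tt,\quad\beta=f^Ts,\quad c=u^Tu_+,\quad d=v^Tv_+,$$
$$a=g^Tv_+,\quad b=f^Tu_+,\quad\xi=\theta d/c,\quad\eta=\theta c/d .$$
*Then $c,d>0$, $a=\alpha d$, $b=\beta c$, and*
$$B(u+s,v+t)=(\alpha u,\beta v),\tag{3.1}$$
$$Av_+=\xi u_++au,\qquad A^Tu_+=\eta v_++bv,\tag{3.2}$$
$$\theta_+=\xi+ac=\eta+bd,\qquad f_+=a(u-cu_+),\qquad g_+=b(v-dv_+).\tag{3.3}$$
*With $\omega=\sqrt{(1-c^2)(1-d^2)}\le\|s\|\|t\|$, we have*
$$\|f_+\|\le\omega\|g\|,\qquad\|g_+\|\le\omega\|f\|.\tag{3.4}$$

*Proof.* For $(s,t)\in(u,v)^{\perp\perp}$, equation (2.1) holds if and only if the two parts of $B(u+s,v+t)$ are multiples of $u$ and $v$. Inner products with $u$ and $v$ identify the multiples, which gives (3.1). Substituting $u+s=u_+/c$ and $v+t=v_+/d$ gives (3.2). Inner products with $u_+$ and $v_+$ then give (3.3).

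Finally, $\|u-cu_+\|=\sqrt{1-c^2}\le\|s\|$ and $|a|=|g^T(v_+-dv)|\le\|g\|\sqrt{1-d^2}$. This bounds $f_+$, and $g_+$ is treated in the same way. □

Relations (3.2) and (3.3) remain true if we change the signs of any of $u,v,u_+,v_+$ and recompute $\theta,\theta_+,c,d,a,b,\xi,\eta$ and the residuals from their definitions.

When $B$ is invertible, put $R=(AA^T-\theta^2I)^{-1}$ and $\widetilde R=(A^TA-\theta^2I)^{-1}$. For all scalars $\alpha',\beta'$,
$$B^{-1}(\alpha'u,\beta'v)=\Big(R\big((\alpha'+\beta')\theta u+\beta'f\big),\ \widetilde R\big((\alpha'+\beta')\theta v+\alpha'g\big)\Big).\tag{3.5}$$

**Lemma 3.2.** *Let $B$ be invertible, and put*
$$\alpha_0=v^T\widetilde Rg,\qquad\beta_0=u^TRf,\qquad(\hat u,\hat v)=B^{-1}(\alpha_0u,\beta_0v).$$
*Then*
$$\Delta:=u^T\hat u=v^T\hat v=(\alpha_0+\beta_0)\theta\,u^TRu+\beta_0^2,\qquad|\det L|=|\Delta\det B|.$$

*(a) If $\Delta\ne0$, then $(u+s,v+t)=(\hat u,\hat v)/\Delta$ and $\Delta\beta^2=1-(\alpha+\beta)\theta\,u^TRu$.*

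*(b) If $\Delta=0$ and $(\alpha_0,\beta_0)\ne(0,0)$, then (2.1) has no solution.*

*Proof.* Let $W$ be the compression of $B^{-1}$ to the span of $(u,0)$ and $(0,v)$. Then $W_{11}=\theta u^TRu$, $\alpha_0=W_{12}-W_{22}$, and $\beta_0=W_{12}-W_{11}$. So both $u^T\hat u$ and $v^T\hat v$ equal $-\det W$, and (3.5) gives the stated expression. Jacobi's identity for complementary minors gives $\det L=\det B\det W$.

Part (a) follows from the characterization of solutions in the proof of Lemma 3.1, with $(\alpha,\beta)=(\alpha_0,\beta_0)/\Delta$.

In (b) we have $\alpha_0+\beta_0\ne0$, since otherwise $\beta_0^2=\Delta=0$. The vector $(\hat u,\hat v)$ lies in the kernel of $L$, whereas $r^T(\hat u,\hat v)=\alpha_0+\beta_0\neq0$. □

## 4. Local convergence

**Lemma 4.1.** *Suppose that, throughout a neighborhood of a singular pair, (2.1) has a solution with $\|(s,t)\|\le K\|r\|$. Then the iteration converges cubically from every start in a smaller neighborhood.*

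*Proof.* A step moves the pair by at most $K\|r\|$, and (3.4) gives $\|r_+\|\le\frac12K^2\|r\|^3$. From a sufficiently close start, the residual norm is therefore at least halved in every step, and the iterates stay in the neighborhood. They converge to a singular pair, with $\epsilon_k\le2K\|r_k\|$. Since $r$ is a Lipschitz function of $(u,v)$, we also have $\|r_k\|=O(\epsilon_k)$. □

In particular, *if $A$ is reduced and $r_k\to0$, then the convergence is cubic*. Indeed, the iterates accumulate at a singular pair, and $L$ is invertible there.

**Theorem 4.2.** *Let $(u_*,v_*)$ be a singular pair with singular value $\sigma$. If $\sigma$ is simple, or $\sigma=0$, or $\sigma=\|A\|$, then the iteration converges cubically from every start in some neighborhood of $(u_*,v_*)$. In all other cases, every neighborhood contains a start at which the iteration breaks down.*

*Proof.* We may assume $u_*^TAv_*=\sigma$. In the first three cases we verify the hypothesis of Lemma 4.1.

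*Simple nonzero $\sigma$.* This is the case covered by [4]. The operator $L$ is invertible at $(u_*,v_*)$, hence uniformly invertible nearby.

*The case $\sigma=0$.* Restrict $A$ to $\operatorname{range}(A)+\operatorname{span}(u)$ and $\operatorname{range}(A^T)+\operatorname{span}(v)$. For all $(u,v)$ near $(u_*,v_*)$ we obtain the same square matrix $\operatorname{diag}(\sigma_1,\dots,\sigma_p,0)$, where $p=\operatorname{rank}A$. The coordinates of $(u,v)$ are close to $(e_{p+1},e_{p+1})$, where $L$ has the nonzero eigenvalues $\pm\sigma_l$.

*The case $\sigma=\|A\|$.* Let $\mu$ be the next smaller singular value, or $0$ if there is none. Near $(u_*,v_*)$, either $r=0$ and there is nothing to prove, or $\mu<\theta<\sigma$. In the latter case $\delta=\sigma^2-\theta^2$ is small and positive.

Let $z,w$ be the components of $u,v$ orthogonal to the singular subspaces of $\sigma$, and let $\rho=\|(z,w)\|$. Then $\rho\le\|r\|/(\theta-\mu)$. The matrices $\delta R$ and $\delta\widetilde R$ are the identity on these singular subspaces and are $O(\delta)$ on their complements. Since $u^Tf=v^Tg=0$,
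$$\delta\beta_0=\theta\|z\|^2-z^TAw+O(\delta\rho^2),\qquad\delta\alpha_0=\theta\|w\|^2-z^TAw+O(\delta\rho^2).$$
Both expressions are $O(\rho^2)$, and their sum is at least $(\theta-\mu-O(\delta))\rho^2$.

If $\rho>0$, the pair $(\alpha',\beta')=(\alpha_0,\beta_0)/(\alpha_0+\beta_0)$ is therefore uniformly bounded. If $\rho=0$, take $\alpha'=\beta'=1/2$. By (3.5),
$$(u',v'):=\delta B^{-1}(\alpha'u,\beta'v)=\theta(u,v)+O(\|r\|).$$
Moreover $u^Tu'=v^Tv'$, by Lemma 3.2 if $\rho>0$ and directly if $\rho=0$. Thus $(u',v')/u^Tu'-(u,v)$ solves (2.1) and is $O(\|r\|)$.

*The remaining case.* By Lemma 2.2 we may take $A=\operatorname{diag}(\mu,\sigma,\sigma)$ with $\mu>\sigma>0$, and $u_*=v_*=e_2$. Fix a small angle $\psi>0$. For $0\le\phi\le\pi/4$ and small $\varepsilon>0$, let $(x,y)=\varepsilon(\cos\phi,\sin\phi)$ and
$$u=\big(x,\sqrt{1-x^2},0\big),\qquad v=\big(y,\sqrt{1-y^2}\cos\psi,\sqrt{1-y^2}\sin\psi\big).$$
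Then $\theta\to\sigma\cos\psi$ as $\varepsilon\to0$. Put $\kappa=(\mu^2-\theta^2)^{-1}-(\sigma^2-\theta^2)^{-1}$, which has a nonzero limit.

Using $u^Tf=v^Tg=0$, we find $\alpha_0=\kappa y(\mu x-\theta y)$ and $\beta_0=\kappa x(\mu y-\theta x)$. Hence
$$\alpha_0+\beta_0=\kappa\varepsilon^2(\mu\sin2\phi-\theta),\qquad\alpha_0-\beta_0=\kappa\varepsilon^2\theta\cos2\phi .$$
These two expressions never vanish together. Furthermore,
$$\Delta=\varepsilon^2\,\frac{\kappa\theta(\mu\sin2\phi-\theta)}{\sigma^2-\theta^2}+O(\varepsilon^4)$$
has opposite signs at $\phi=0$ and $\phi=\pi/4$ for small $\varepsilon$. At a zero of $\Delta$, Lemma 3.2(b) applies. □

## 5. Properties of the iteration map

In this section $A$ is reduced and $m,n\ge2$. Write $\gamma=\alpha+\beta$, $S=\|s\|^2$, and $T=\|t\|^2$. Inner products of (3.1) with $s$ and $t$ give $s^TAt=\theta S-\beta=\theta T-\alpha$. Consequently,
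$$D:=\theta^2ST-(s^TAt)^2=\theta\gamma T-\alpha^2=\theta\gamma S-\beta^2.\tag{5.1}$$
Let $\Omega\subset\mathcal S$ be the open set on which $L$ is invertible and $\alpha\beta D\ne0$.

**Proposition 5.1.** *The set $\Omega$ has full measure, $N$ is injective on $\Omega$, and its Jacobian there is*
$$J=\frac{3\,c^md^n\,|\alpha|^{m-2}|\beta|^{n-2}\,|D|}{|\det L|}>0.\tag{5.2}$$

*Proof. Injectivity.* On $\Omega$ the quantities $s,t,a,b$ are nonzero. By (3.3), $f_+$ and $g_+$ are nonzero and
$$\operatorname{span}(u,s)=\operatorname{span}(u_+,f_+),\qquad\operatorname{span}(v,t)=\operatorname{span}(v_+,g_+).$$
So these two planes, and the compression $H$ of $A$ to them, are determined by $(u_+,v_+)$. By (3.1), the step is also a JDSVD step for $H$.

In the bases obtained by normalizing $u,s$ and $v,t$, the diagonal entries of $H$ are $\theta$ and $h=s^TAt/\sqrt{ST}$. Since $D\ne0$, we have $\theta^2\ne h^2$. Hence the correction equation for $H$ is uniquely solvable. Also, $H$ is not a multiple of an orthogonal matrix, so it has singular values $h_1>h_2\ge0$.

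In bases of singular vectors of $H$, write $u=(\mu_1,\mu_2)$ and $v=(\nu_1,\nu_2)$, and consider
$$u'=(\mu_1\nu_1^2,\,-\mu_2\nu_2^2),\qquad v'=(\nu_1\mu_1^2,\,-\nu_2\mu_2^2).$$
Direct calculation gives $Hv'-\theta u'=\nu_1(h_1\mu_1-\theta\nu_1)u$. Likewise $H^Tu'-\theta v'$ is a multiple of $v$, and
$$u^Tu'=v^Tv'=\mu_1^2\nu_1^2-\mu_2^2\nu_2^2=\frac{\theta^2-h^2}{h_1^2-h_2^2}\ne0 .$$
Thus $u_+$ and $v_+$ are parallel to $u'$ and $v'$. None of the $\mu_l,\nu_l$ vanishes, for otherwise $(u_+,v_+)$ would be a singular pair of $H$, and $f_+=0$. The slopes $X=\mu_2/\mu_1$ and $Y=\nu_2/\nu_1$ therefore obey
$$X_+=-XY^2,\qquad Y_+=-X^2Y.\tag{5.3}$$
This map is injective on $(\mathbb R\setminus\{0\})^2$, because $X_+Y_+=(XY)^3$. The signs of $u$ and $v$ are fixed by $c,d>0$.

*Full measure.* By Cramer's rule, the complement of $\Omega$ is the zero set of a polynomial on the connected manifold $\mathcal S$. It suffices to find one point of $\Omega$. Take $u$ and $v$ both of the form $e_1\cos\varepsilon+e_2\sin\varepsilon$, with small $\varepsilon>0$. Then $L$ is invertible. Lemma 2.2 and the preceding calculation, with $H=\operatorname{diag}(\sigma_1,\sigma_2)$, show that $D$, $f_+$, and $g_+$ are nonzero.

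*The Jacobian.* Let $F(u,v,u_+,v_+)$ be the orthogonal projection of $B(u_+/c,v_+/d)$ onto $(u,v)^{\perp\perp}$. It vanishes on the graph of $N$. Its derivative with respect to $(u_+,v_+)$ is $L$ composed with the derivatives of the central projections $u_+\mapsto u_+/c$ and $v_+\mapsto v_+/d$. The latter have Jacobians $c^{-m}$ and $d^{-n}$.

Now fix $(u_+,v_+)$ and vary $(u,v)$ in a tangent direction $(\dot u,\dot v)$. Then $\dot\theta=f^T\dot u+g^T\dot v$, while $u_+/c$ and $v_+/d$ vary by $-(s^T\dot u)(u+s)$ and $-(t^T\dot v)(v+t)$. With $\nu=s^T\dot u-t^T\dot v$, equation (3.1) gives
$$-\dot F=\big(\alpha\dot u+(\dot\theta-\theta\nu)s,\ \ \beta\dot v+(\dot\theta+\theta\nu)t\big).$$
This linear map leaves the span of $(s,0)$ and $(0,t)$ invariant, and its determinant on the quotient is $\alpha^{m-2}\beta^{n-2}$. On the span, its determinant is
$$\det\begin{pmatrix}\gamma-\theta S&\alpha+\theta T\\ \beta+\theta S&\gamma-\theta T\end{pmatrix}=3\alpha^2-3\theta\gamma T=-3D,$$
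where we used $\theta S=\theta T+\beta-\alpha$. Implicit differentiation yields (5.2). □

It follows that preimages of null sets under $N|_\Omega$ are null. In particular, the set $\Omega_\infty$ of starts whose iterates all lie in $\Omega$ has full measure.

## 6. Alternating iterations

In this section $A$ is again reduced, with $m,n\ge2$. A *cycle* consists of two pairs $(\bar u,\bar v)$ and $(\bar u',\bar v')$ with the following properties. For some $i<j\le\min\{m,n\}$, the vectors $\bar u,\bar u'$ and the vectors $\bar v,\bar v'$ are orthonormal bases of $\operatorname{span}(e_i,e_j)$ in the respective spaces, and
$$[\bar u\ \bar u']^TA\,[\bar v\ \bar v']=\begin{pmatrix}\bar\theta&\bar a\\ \bar b&\bar\theta\end{pmatrix}.$$
This matrix has singular values $\sigma_i\ne\sigma_j$, so $\bar a+\bar b\ne0$.

The next result is the analog of the Parlett–Kahan theorem.

**Proposition 6.1.** *If the iteration does not break down and $r_k\not\to0$, then, after suitable changes of sign, its even and odd iterates converge to the two pairs of a cycle.*

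*Proof.* By (3.4), $\|r_k\|$ decreases to some $\rho>0$ and $\omega_k\to1$. Hence $c_k,d_k\to0$. The inequalities
$$\|f_{k+1}\|\le|a_k|\le\|g_k\|,\qquad\|g_{k+1}\|\le|b_k|\le\|f_k\|$$
show that $|a_k|$ and $|b_k|$ converge along each parity, with $a_k^2+b_k^2\to\rho^2$. They also give $\|g_k\|^2-a_k^2\to0$ and $\|f_k\|^2-b_k^2\to0$, that is,
$$g_k-a_kv_{k+1}\to0,\qquad f_k-b_ku_{k+1}\to0.\tag{6.1}$$
By (3.3), $\xi_k$ and $\eta_k$ are $\theta_{k+1}+o(1)$. As $\theta_k$ lies between them, $\theta_{k+1}-\theta_k\to0$.

Put $U_k=[u_k\ u_{k+1}]$, $V_k=[v_k\ v_{k+1}]$, and $H_k=\left(\begin{smallmatrix}\theta_k&a_k\\b_k&\theta_k\end{smallmatrix}\right)$. By (3.2) and (6.1), every limit point $(U,V,H)$ satisfies
$$U^TU=V^TV=I,\qquad AV=UH,\qquad A^TU=VH^T.$$
The SVD of $H$ shows that this limit point is a cycle, with $2\bar\theta^2+\rho^2=\sigma_i^2+\sigma_j^2$. So $\theta_k$ has finitely many limit points, and hence so has $H_k$. Each limit $H$ has distinct singular values and therefore allows only finitely many $U,V$.

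By (3.3) and (6.1),
$$a_ku_k-b_{k+1}u_{k+2}\to0,\qquad b_kv_k-a_{k+1}v_{k+2}\to0 .$$
Along any subsequence on which these quantities converge, $a_k$ or $b_k$ has a nonzero limit. Then the limits of $U_k$ and $U_{k+1}$, or those of $V_k$ and $V_{k+1}$, span the same plane. The two cycles thus have the same indices $i,j$. In the limit we get both $u_{k+2}=\pm u_k$ and $v_{k+2}=\pm v_k$.

Modulo signs, the even iterates therefore have finitely many limit points and their increments tend to zero. So they converge, and the same holds for the odd iterates. □

For $\bar\theta\ne0$ we use a center-stable manifold argument (cf. [10]). The usual theorem requires a smooth map near the cycle, which is not available when $|\bar\theta|$ is a singular value. We therefore work with an implicit recurrence.

**Lemma 6.2.** *Consider a cycle with $\bar\theta\ne0$. Let $\mathcal M=\mathcal S$, or, if $\bar b=0$, let $\mathcal M$ be the manifold $\{f=0\}$ near $(\bar u,\bar v)$. There are neighborhoods $\mathcal N,\mathcal N'$ of the two pairs of the cycle with the following property. The starts in $\mathcal M$ whose iterates, after changes of sign for $k\geq1$, lie in $\mathcal N$ for all even $k$ and in $\mathcal N'$ for all odd $k$ form a null subset of $\mathcal M$.*

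*Proof.* Near $(\bar u,\bar v)$ we use the coordinates $\varphi=u^T\bar u'$, $\psi=v^T\bar v'$, $z=Pu$, and $w=Pv$, where $P$ deletes the entries $i$ and $j$. Near $(\bar u',\bar v')$ we use the same coordinates with the two pairs exchanged. Put $y=\varphi+\psi$.

Define $\xi=\theta_+-ac$ and $\eta=\theta_+-bd$. These are smooth functions of two consecutive pairs, also where $c=d=0$. By Lemma 3.1, consecutive iterates satisfy
$$\xi c-\theta d=0,\qquad\xi\eta-\theta^2=0,$$
$$P(Av_+-\xi u_+-au)=0,\qquad P(A^Tu_+-\eta v_+-bv)=0.\tag{6.2}$$
The cycle satisfies these equations as well.

*Linearization.* For an even step we have, to first order,
$$c=\varphi+\varphi_+,\quad d=\psi+\psi_+,\quad\theta=\bar\theta+\bar b\varphi+\bar a\psi,\quad\theta_+=\bar\theta+\bar a\varphi_++\bar b\psi_+.$$
The linear parts of the first two equations are therefore $\bar\theta(c-d)$ and $\bar\theta\big(\bar a(c-2y)+\bar b(d-2y)\big)$. Since $\bar\theta(\bar a+\bar b)\ne0$, an invertible recombination turns the linearized equations into
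$$\varphi_+=\varphi+2\psi,\qquad\psi_+=2\varphi+\psi,\qquad\text{so that}\quad y_+=3y.$$
The last two equations split into one block for each $l\ne i,j$ with $l\le\min\{m,n\}$:
$$\begin{pmatrix}-\bar\theta&\sigma_l\\ \sigma_l&-\bar\theta\end{pmatrix}\begin{pmatrix}z_+^{(l)}\\w_+^{(l)}\end{pmatrix}=\begin{pmatrix}\bar a&0\\0&\bar b\end{pmatrix}\begin{pmatrix}z^{(l)}\\w^{(l)}\end{pmatrix}.$$
If $m\ne n$, there is also a scalar block with left coefficient $-\bar\theta$. In an odd step, $\bar a$ and $\bar b$ are exchanged.

We write the whole linear system as $E\delta_{k+1}=G_k\delta_k$, where $G_k$ has period two, and put
$$M(\zeta)=\begin{pmatrix}-\zeta G_0&E\\E&-\zeta G_1\end{pmatrix}.$$
The polynomial $\det M$ is not identically zero. A block on which $E$ is invertible contributes a factor that is nonzero at $\zeta=0$. For any other block, $\sigma_l=|\bar\theta|>0$, and the factor is $q(\zeta)q(-\zeta)$ with
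$$q(\zeta)=(\sigma_l-\bar a\zeta)(\sigma_l-\bar b\zeta)-\bar\theta^2 .$$
The linear coefficient of $q$ is $-\sigma_l(\bar a+\bar b)\ne0$. We may thus choose $\lambda\in(1/3,1)$ such that $M$ is invertible on the circle $|\zeta|=\lambda$.

*Comparison of two iterations.* Given $\varepsilon>0$, take the neighborhoods convex in the coordinates and sufficiently small. By (6.2), the coordinate differences $\delta_k$ of two iterations that stay in them satisfy
$$E\delta_{k+1}-G_k\delta_k=\varrho_k,\qquad\|\varrho_k\|\le\varepsilon(\|\delta_k\|+\|\delta_{k+1}\|).$$
Let $\delta^e,\delta^o$ be the even and odd parts of $\sum\delta_k\zeta^k$, and define $\varrho^e,\varrho^o$ likewise. These series converge for $|\zeta|<1$, and
$$M(\zeta)(\delta^e,\delta^o)=(\zeta\varrho^e,\ \zeta\varrho^o+E\delta_0).$$
In the norm $\|\delta\|_\lambda^2=\sum\lambda^{2k}\|\delta_k\|^2$, Parseval's identity gives $\|\delta\|_\lambda\le C(\|\delta_0\|+\|\varrho\|_\lambda)$. Here and below, $C$ is independent of $\varepsilon$. Since $\|\varrho\|_\lambda\le4\varepsilon\|\delta\|_\lambda$, we obtain $\|\varrho\|_\lambda\le C\varepsilon\|\delta_0\|$ for small $\varepsilon$.

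The bounded sequence $y(\delta_k)$ satisfies $y(\delta_{k+1})=3y(\delta_k)+O(\|\varrho_k\|)$. As $3\lambda>1$, it follows that
$$|y(\delta_0)|\le C\sum_k3^{-k}\|\varrho_k\|\le C\varepsilon\|\delta_0\|.\tag{6.3}$$

The differential of $y$ on $\mathcal M$ is nonzero at $(\bar u,\bar v)$. This is clear for $\mathcal M=\mathcal S$. In the other case $u=\pm Av/\|Av\|$, and $A(\bar v+\psi\bar v')=(\bar\theta+\psi\bar a)\bar u+\psi\bar\theta\bar u'$ exhibits a tangent direction with $\varphi=\psi\neq0$. So we can use $y$ as one coordinate on $\mathcal M$. For small $\varepsilon$, (6.3) places the starts in question on a Lipschitz graph over the other coordinates. □

When $\bar\theta=0$, the linear parts of the first two equations in (6.2) vanish. We use the Jacobian instead.

**Lemma 6.3.** *The starts in $\Omega_\infty$ that lead to a cycle with $\bar\theta=0$ form a null set.*

*Proof.* We may fix the indices $i<j$ of the cycle. Then $\{|\bar a|,|\bar b|\}=\{\sigma_i,\sigma_j\}$. The vectors $\bar u,\bar v'$ are singular vectors for $|\bar a|$, and $\bar u',\bar v$ are singular vectors for $|\bar b|$. By (3.3), $\xi_k,\eta_k\to0$. The order symbols below refer to $k\to\infty$ along a fixed iteration.

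*Step 1: normalization.* Suppose that $\sigma_j>0$ and that the last row of $A$ is zero. Then (3.2) gives $a_ku_k^{(m)}=-\xi_ku_{k+1}^{(m)}$, so $|u_k^{(m)}|\le\frac12|u_{k+1}^{(m)}|$ for large $k$. By boundedness, $u_k^{(m)}=0$ for large $k$. This happens only for a null set of starts. A zero last column is handled in the same way. We may therefore assume that $m=n$ and that $\sigma_l>0$ for all $l\ne j$.

In each step one of $u,v$ is near $\pm e_i$ and the other is near $\pm e_j$, and their roles alternate. Rescale these two vectors to
$$x=e_i+Xe_j+z,\qquad y=Ye_i+e_j+w,\qquad z,w\perp e_i,e_j,$$
so that $X,Y,z,w\to0$. Since $A=A^T$, in both parities (3.2) takes the form
$$Ax_+=\xi y_++ax,\qquad Ay_+=\eta x_++by,\tag{6.4}$$
$$\xi\|y\|^2=\tau\,x^TAy,\qquad\tau\eta\|x\|^2=x^TAy,\qquad\tau=\frac{y^Tx_+}{x^Ty_+}.\tag{6.5}$$
In Steps 1–4 the letters $a,b,\xi,\eta$ denote these rescaled coefficients. They satisfy $a\to\sigma_i$, $b\to\sigma_j$, and $\xi,\eta\to0$. The entries $i$ and $j$ of (6.4) give
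$$\xi(1-XY_+)=\sigma_jX_+-\sigma_iX,\qquad\eta(1-X_+Y)=\sigma_iY_+-\sigma_jY,\qquad b=\sigma_j-\eta X_+.\tag{6.6}$$

*Step 2: the coordinates $X$ and $Y$.* Put $Q=\max\{|X|,|Y|\}$ and
$$\mathcal E=\sum_{l\ne i,j}\big(|z^{(l)}|+|z_+^{(l)}|\big)\big(|w^{(l)}|+|w_+^{(l)}|\big)+(Q+Q_+)\|w\|^2 .$$
Let $\chi_l=y^{(l)}x_+^{(l)}-\tau x^{(l)}y_+^{(l)}$. By the definition of $\tau$, we have $\sum\chi_l=0$. Also $\sum\sigma_l^2\chi_l=0$, because (6.4) and (6.5) give
$$y^TA^2x_+=\xi\eta\,y^Tx_++(a+b\tau)\,x^TAy=\tau\,x^TA^2y_+ .$$
As $\sigma_i\ne\sigma_j$, we can solve these two relations for $\chi_i$ and $\chi_j$:
$$Y-\tau Y_+=O\big((1+|\tau|)\mathcal E\big),\qquad X_+-\tau X=O\big((1+|\tau|)\mathcal E\big).\tag{6.7}$$

Multiply the first equation of (6.5) by $1-XY_+$, and insert (6.6) and (6.7). Up to an error $O((1+|\tau|)\mathcal E)$, the result says that
$$(\sigma_j\tau-\sigma_i)X(1+Y^2)-(\sigma_iY+\sigma_jX)(\tau-XY)$$
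vanishes. This expression equals $(X+\tau Y)(\sigma_jXY-\sigma_i)$. Hence also $X+\tau Y=O((1+|\tau|)\mathcal E)$.

If $|\tau|\le1$, these estimates give $|X|\le|Y|+O(\mathcal E)$ and $|Y|\le|Y_+|+O(\mathcal E)$. If $|\tau|>1$, division by $\tau$ gives $|Y|\le|X|+O(\mathcal E)$ and $|X|\le|X_+|+O(\mathcal E)$. In both cases,
$$Q_k\le Q_{k+1}+O(\mathcal E_k).\tag{6.8}$$

*Step 3: the other coordinates.* For $l\ne i,j$, solving (6.4) gives
$$\begin{pmatrix}z_+^{(l)}\\w_+^{(l)}\end{pmatrix}=\frac1{\sigma_l^2-\xi\eta}\begin{pmatrix}\sigma_la&\xi b\\ \eta a&\sigma_lb\end{pmatrix}\begin{pmatrix}z^{(l)}\\w^{(l)}\end{pmatrix}.\tag{6.9}$$
The coefficient matrix tends to $\operatorname{diag}(\sigma_i,\sigma_j)/\sigma_l$. So the cone $|w^{(l)}|\le|z^{(l)}|$ is eventually invariant, and one of the following holds for all large $k$:

(I) $|w^{(l)}|\le|z^{(l)}|$ and $|z_+^{(l)}|=(\sigma_i/\sigma_l+o(1))|z^{(l)}|$;

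(II) $|z^{(l)}|<|w^{(l)}|$ and $|w_+^{(l)}|=(\sigma_j/\sigma_l+o(1))|w^{(l)}|$.

Since $z,w\to0$ and $\sigma_l\ne\sigma_i,\sigma_j$, the vectors $z$ and $w$ decay at least geometrically.

Let $q_{k,l}$ be the smaller of $|z_k^{(l)}|,|w_k^{(l)}|$ divided by the larger, with value $0$ if both vanish. Let $\bar q_k$ and $\bar Q_k$ be the suprema of $q_{k',l}$ and $Q_{k'}$ over all $k'\ge k$ and all $l$; if $n=2$, put $\bar q_k=0$. The geometric decay gives $\sum_{k'\ge k}\mathcal E_{k'}\le o(1)(\bar q_k+\bar Q_k)$. Summing (6.8), and using $Q_k\to0$ and (6.6), we obtain
$$\bar Q_k\le o(1)\,\bar q_k,\qquad|\xi_k|+|\eta_k|=O(\bar Q_k).\tag{6.10}$$

*Step 4: decay rates.* Suppose first that $\sigma_j=0$. Then (6.6) gives $|\eta_k|+|b_k|=O(Q_{k+1})$. In case (I), (6.9) gives $q_{k+1,l}=O(Q_{k+1})$. In case (II) it gives $|w_+^{(l)}|=O(Q_{k+1})|w^{(l)}|$, and then the first equation of (6.4) gives $q_{k,l}=O(Q_{k+1})$.

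Thus $\bar q_k=O(\bar Q_k)$, and (6.10) forces $\bar q_k=\bar Q_k=0$ for large $k$. But then $x^Ty_+=0$, which contradicts $c,d\neq0$. So $\sigma_j>0$, and $A$ is invertible.

Put $\kappa=\sigma_j/\sigma_i$. The second equation of (6.4) in case (I), and the first in case (II), give respectively
$$q_{k+1,l}\le(\kappa+o(1))q_{k,l}+O(|\eta_k|),\qquad q_{k,l}\le(\kappa+o(1))q_{k+1,l}+O(|\xi_k|).$$
With (6.10), this yields $\bar q_{k+1}\le(\kappa+o(1))\bar q_k$. Fix $\lambda>1$ with $\lambda^{2n}<2$. In both cases (I) and (II), for all large $k$,
$$|z_k^{(l)}|\le(\lambda\sigma_i/\sigma_l)^k,\qquad|w_k^{(l)}|\le(\lambda\sigma_j/\sigma_l)^k,\qquad|X_k|,|Y_k|\le1.\tag{6.11}$$
Let $\mathcal B_k\subset\mathcal S$ be the set of pairs that satisfy (6.11) in either order and with any signs. Its measure is at most $C(\lambda^{2n}\Pi)^k$, where
$$\Pi=\prod_{l\ne i,j}\frac{\sigma_i\sigma_j}{\sigma_l^2}=\frac{(\sigma_i\sigma_j)^n}{(\det A)^2}.$$

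*Step 5: volume growth.* We return to the coefficients of Lemma 3.1. For large $k$, $B$ is invertible. Combining (5.1), (5.2), and Lemma 3.2(a), and then using the symmetry between $u$ and $v$, we find
$$\frac{J\,|\det B|}{3|ab|^n}=\left|\frac{1-\theta\gamma(1-d^2)/a^2}{1-\theta\gamma\,u^TRu}\right|=\left|\frac{1-\theta\gamma(1-c^2)/b^2}{1-\theta\gamma\,v^T\widetilde Rv}\right|.$$
Along a fixed parity, both coefficients of $\theta\gamma$ in one of these fractions tend to $\sigma_i^{-2}$, and both coefficients in the other tend to $\sigma_j^{-2}$.

Take any subsequence on which $\theta\gamma$ converges in $[-\infty,\infty]$. Its limit differs from at least one of $\sigma_i^2,\sigma_j^2$, so the corresponding fraction tends to $1$. Since $|\det B|\to(\det A)^2$, it follows that $J(u_k,v_k)\to3\Pi$.

Every start under consideration, apart from the null set of Step 1, therefore belongs to one of the following Borel sets $Z_K$, $K=1,2,\dots$. A point of $\Omega_\infty$ lies in $Z_K$ if, for all $k\ge K$, its $k$-th iterate lies in $\mathcal B_k$ and the Jacobian of $N^k$ at the point is at least $(2\Pi)^k$. Since $N^k$ is injective on $\Omega_\infty$,
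$$(2\Pi)^k\operatorname{vol}(Z_K)\le\operatorname{vol}(\mathcal B_k)\le C(\lambda^{2n}\Pi)^k .$$
Letting $k\to\infty$ shows that $Z_K$ is null. □

## 7. Global convergence

**Theorem 7.1.** *Let $A\ne0$ be a real $m\times n$ matrix whose nonzero singular values are simple. For almost every $(u_0,v_0)\in\mathcal S$, the exact JDSVD iteration does not break down and converges cubically to a singular pair.*

*Proof.* Restrict $A$ to $\operatorname{range}(A)+\operatorname{span}(u_0)$ and $\operatorname{range}(A^T)+\operatorname{span}(v_0)$. For almost every start, this gives one and the same reduced matrix. The new coordinates of the start arise by replacing its kernel components by their norms, which is a submersion off a null set. So we may assume that $A$ is reduced.

If $\min\{m,n\}=1$, the first step exists whenever $\theta_0\ne0$. Then $s=0$ or $t=0$, and $r_1=0$ by (3.4).

Let $m,n\ge2$. Almost every start lies in $\Omega_\infty$. If $r_k\to0$, the convergence is cubic by Lemma 4.1. Otherwise the iterates approach a cycle, by Proposition 6.1. Cycles with $\bar\theta=0$ account for a null set of starts, by Lemma 6.3.

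The set of cycles with $\bar\theta\ne0$ is covered by countably many of the open sets $\mathcal N\times\mathcal N'$ of Lemma 6.2. If the iterates approach such a cycle, then some iterate lies, up to signs, in one of countably many fixed null sets. By Proposition 5.1, the starts for which this happens form a null set. □

If the left starting vector is computed from the right one, no assumption on the singular values is needed.

**Theorem 7.2.** *Let $A\ne0$ be any real $m\times n$ matrix. For almost every $v_0\in S^{n-1}$, the exact JDSVD iteration started with $u_0=Av_0/\|Av_0\|$ and $v_0$ does not break down and converges cubically to a singular pair.*

*Proof.* Let $\sigma_1>\dots>\sigma_p$ be the distinct nonzero singular values. Let $\mathcal V$ be spanned by the projections of $v_0$ onto the eigenspaces of $A^TA$, and let $\mathcal U=A\mathcal V$. For almost every $v_0$, the restriction of $A$ is a fixed reduced matrix of size $p\times p$ or $p\times(p+1)$. The coordinates of $v_0$ are the norms of its projections. As before, we may assume that $A$ is this reduced matrix. If $p=1$, then $r_1=0$ as in the previous proof, so let $p\ge2$.

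Suppose that $f=0$ and that $B$ is invertible. Then $\theta^2=\|Av\|^2$, and in Lemma 3.2 we have
$$\beta_0=0,\qquad\alpha_0=1/\theta,\qquad\Delta=u^TRu,\qquad(\hat u,\hat v)=(Ru,\ A^TRu/\theta).$$
The matrix $B$ is invertible for almost every $v$. The function $\Delta$ is rational in $v$ and tends to $+\infty$ as $v\to e_1$, so it is nonzero almost everywhere. For these $v$ the step exists, $v_+$ is parallel to $A^Tu_+$, and $u_+$ is parallel to $A\Phi(v)$, where
$$\Phi(v)=(A^TA-\rho(v)I)^{-1}v,\qquad\rho(v)=\|Av\|^2/\|v\|^2 .$$

The map $\Phi$ is that of RQI. From $\nabla\rho=2(A^TA-\rho I)v/\|v\|^2$ and the formula for the determinant of a rank-one update, its Jacobian determinant is $3/\det(A^TA-\rho I)\neq0$. Since $A$ is surjective, preimages of null sets under $v\mapsto u_+$ are null.

Now $g_+=0$, so the next step has the same form with $A$ and $A^T$ exchanged. Moreover, after the first step we can restrict to $\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. By induction, for almost every $v_0$ there is no breakdown, $f_{2k}=0$ for all $k$, and $|\theta_k|\ge\sigma_p$ for $k\ge1$. Preimages of null sets under each map $v_0\mapsto v_{2k}$ are null.

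If $r_k\to0$, the convergence is cubic by Lemma 4.1. Otherwise Proposition 6.1 gives a cycle with $\bar\theta\ne0$ and $\bar b=0$. Apply Lemma 6.2 with $\mathcal M=\{f=0\}$, which is locally parametrized by $v$. The countable covering argument of the previous proof shows that this occurs only for a null set of $v_0$. □

**Remark 7.3.** In neither theorem can "almost every" be replaced by "every". For $A=\operatorname{diag}(2,1)$, the correction equation at $u=v=(1,1)/\sqrt2$ has no solution. For one-sided starts with the same matrix, $\Delta=u^TRu$ tends to $+\infty$ as $v\to e_1$ and to $-\infty$ as $v\to e_2$. It vanishes in between, where Lemma 3.2(b) applies.

## 8. Conclusions

With standard test vectors and exact corrections, the unaccelerated JDSVD iteration never increases its residual norm. It converges cubically from almost every start if the nonzero singular values are simple, and from almost every one-sided start for every nonzero real matrix. Locally, a zero or largest singular value may have any multiplicity, whereas simplicity is necessary for all the others.

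The global theorems do not say which singular triple is found. They also do not cover subspace acceleration, inexact corrections, or other test vectors. Whether Theorem 7.1 holds for independent starting vectors when a nonzero singular value is multiple is left open.
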